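# Probing a Market at Equilibrium: The Exact Price of Learning from Overspecialized Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When platforms compete for users, each trains on the users it attracts and may become arbitrarily inaccurate on the rest. Probing peer models is a proposed remedy, but its offline guarantees cover peers that are globally good or were trained on exactly their own loyal users. The market dynamics need not produce either kind. We ask what can be learned from the peers at a stationary point of these dynamics. Suppose users follow their inherent preference with probability $\tau<1$ and otherwise choose the most accurate platform. We determine the best worst-case ratio between a probing learner's risk and the optimal risk. For squared loss it is $1+(1-\tau)^2$ when $\tau\ge1/2$ and $1+(1-\tau)/(4\tau)$ when $\tau\le 1/2$. For binary cross-entropy it is $1/\tau$, attained by a new corrected probing rule, while the existing rule has ratio $1/\tau^2$. With three or more classes it is infinite: a nearly perfect linear model can exist while no procedure finds one appreciably better than uniform guessing.

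## 1 Introduction

A model deployed in a market is trained on the people who choose it. Narang, Dean, Ratliff and Fazel [1] show that under multi-learner streaming gradient descent (MSGD), this feedback can leave a learner with arbitrarily poor full-population risk. Their remedy, MSGD-P, adds training data labeled by a snapshot of peer models.

Its most appealing version is *preference-aware* probing, which sends each query to the platform that the user inherently prefers. No peer has to be globally accurate. However, the analysis assumes that each peer is the optimal model for the users who prefer it. Once users also shop for accuracy, MSGD generally converges elsewhere. A platform loses users that it predicts badly and gains users that it predicts well, so its training data are selected on the very labels that the probing learner cannot see.

We therefore ask: **how good a global model can be recovered from peers about which we know only that their training has converged?**

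**Our Contributions.** We compare the learner's risk with the optimal linear risk $\epsilon$, and we optimize over all procedures that output a linear model.

1. **The Exact Price for Regression:** Preference-aware probing is minimax optimal, and its ratio changes form at $\tau=1/2$ (Theorem 1). For $\tau\ge1/2$, where [1] exhibits arbitrarily bad peers, it loses at most 25%. We also obtain a sharper guarantee for MSGD-P (Theorem 2).
2. **An Optimal Rule for Two Classes:** Preference-aware probing has worst-case ratio exactly $1/\tau^2$. A correction using the smallest and largest peer predictions achieves $1/\tau$, and no procedure does better (Theorem 3).
3. **Impossibility for Three Classes:** At $\tau=1$ probing recovers the optimum. For every $\tau<1$, it can be useless (Theorem 4).

| Loss | Bound from [1], as $n,p\to\infty$ | Optimal guarantee |
|---|---|---|
| Squared, $\tau\ge\frac12$ | $(4+6/\tau)\epsilon$ | $\big(1+(1-\tau)^2\big)\epsilon$ |
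| Squared, $\tau\le\frac12$ | $(4+6/\tau)\epsilon$ | $\big(1+\frac{1-\tau}{4\tau}\big)\epsilon$ |
| Cross-entropy, 2 classes | $\epsilon+{}$norm-dependent terms | $\epsilon/\tau$ |
| Cross-entropy, $\ge3$ classes | $\epsilon+{}$norm-dependent terms | no multiple of $\epsilon$ |

*Table 1: Risk after probing a stationary market with $\tau<1$. Here $n$ is the number of probes and $p$ their weight. The middle column combines the bounds of [1] with Lemma 1(ii) and omits regularization bias.*

## 2 Related Work

**Learning under User Choice.** Ginart et al. [2] and Dean et al. [3] show that competition causes specialization. Su and Dean [4] introduce MSGD and prove convergence to stationary points. The closest work is [1], from which we take the selection rule, the probing model and the objective. It gives sufficient conditions for probing to help, but no lower bounds for probing. We replace its conditions on the peers by stationarity and prove matching upper and lower bounds.

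**Model Aggregation.** Pooled least squares is a matrix-weighted average of subgroup solutions. This classical fact [5] underlies merging methods such as RegMean [6], and it corresponds to our case $\tau=1$. For $\tau<1$ the weights depend on unobserved choices. Our regression bound starts from the orthogonality of residuals to features and to a model's own predictions, which Kearns, Roth and Ryu [7] use to aggregate information across agents holding different features.

**Weak Supervision.** For the losses considered here, labels affect the minimizer only through their cross-moment with the covariates [8, 9]. Our binary correction builds on this observation and is similar in spirit to loss correction for noisy labels [10]. It uses no observed labels, since the necessary moment comes from the peers' first-order conditions.

## 3 Problem Setting

### 3.1 Users and Learners

Users $z=(x,y)$ are drawn from $\mathcal P$, with covariate marginal $\mathcal P_X$ on $\mathbb R^d$. In regression, $h_\theta(x)=x^\top\theta$ and $\ell(z;\theta)=(y-h_\theta(x))^2$. In $K$-class classification, $h_\theta(x)=\operatorname{softmax}(\theta x)$, the loss is cross-entropy, and labels are identified with one-hot vectors. The full-population risk is $\mathcal R(\theta)=\mathbb E\,\ell(z;\theta)$.

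**Assumption 1.** Covariates and labels are bounded, $H=\mathbb E[xx^\top]$ is positive definite, and $\mathcal R$ has a minimizer $\theta^\star$. We write $\epsilon=\mathcal R(\theta^\star)$.

### 3.2 Platform Choice and Stationary Markets

There are $m$ peers with parameters $\Theta=(\theta_1,\dots,\theta_m)$ and predictions $h_j=h_{\theta_j}(x)$. A user has a preferred peer $\pi=\pi(x)$ and a best peer $q=q(z)\in\arg\min_j\ell(z;\theta_j)$, with ties broken by any fixed rule. The user selects $M=\pi$ with probability $\tau\in(0,1]$ and $M=q$ otherwise.

**Definition 1 (Stationary market).** A triple $(\mathcal P,\pi,\Theta)$ satisfying Assumption 1 is *stationary* if
$$\mathbb E\big[\mathbf 1\{M=j\}\,(y-h_j)\,x^\top\big]=0\qquad\text{for every }j\in[m].\tag{1}$$

These are the first-order conditions of the MSGD potential $f(\Theta)=\mathbb E\,\ell(z;\theta_M)$. They describe the limits of MSGD under the regularity assumptions of [1, Theorem 1]. Our proofs use only (1).

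### 3.3 Probing Objective

**Definition 2 (Price of probing).** A *probing procedure* is a possibly randomized map from $(\mathcal P_X,\pi,\tau,\Theta)$ to a parameter $\hat\theta$. The *price of probing* $C(\tau)$ is the infimum of all $c$ such that some procedure satisfies $\mathbb E\,\mathcal R(\hat\theta)\le c\,\epsilon$ in every stationary market, for all $d$ and $m$.

This allows unlimited queries to the snapshot. In that limit, preference-aware probing outputs
$$\theta^\pi\in\arg\min_\theta\ \mathbb E\,\ell\big((x,h_\pi);\theta\big).$$

**Lemma 1.** *In every stationary market:*

*(i) $\mathbb E[(y-\tau h_\pi-(1-\tau)h_q)\,x^\top]=0$;*

*(ii) $\mathbb E\,\ell(z;\theta_{\pi(x)})\le\epsilon/\tau$;*

*(iii) if $\tau=1$, then $\mathcal R(\theta^\pi)=\epsilon$.*

Part (ii) says that stationarity already implies the accurate-probing assumption of [1], with parameter $B=\epsilon/\tau$. It remains to see how much of this accuracy can be transferred to a single model. All proofs are in the appendices.

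## 4 The Price of Probing in Regression

### 4.1 The Minimax Ratio

Define
$$\rho(\tau)=\begin{cases}\dfrac{1-\tau}{4\tau},&0<\tau\le\frac12,\\[2mm](1-\tau)^2,&\frac12\le\tau\le1.\end{cases}$$

**Theorem 1.** *For squared loss, every stationary market satisfies $\mathcal R(\theta^\pi)\le(1+\rho(\tau))\,\epsilon$. Moreover, $C(\tau)=1+\rho(\tau)$.*

The guarantee does not depend on the dimension, the number of peers, or the global risk of any peer.

The hard instances explain the two regimes. Some users' labels lie away from their preferred peer's prediction, in the direction of a rival's. These labels are arranged so that the residual, averaged over the user's choice, is the same as everyone else's. The users are then invisible to a probing learner. When $\tau\le1/2$, the rival's prediction can be arbitrarily far away. When $\tau>1/2$, the hidden users would not switch to a distant rival, which limits how much can be hidden.

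### 4.2 Performance Guarantees for MSGD-P

An MSGD-P learner draws $n$ covariates $\tilde x_k\sim\mathcal P_X$ and forms $\tilde z_k=(\tilde x_k,h_\pi(\tilde x_k))$ from the snapshot $\Theta$. At any stationary point of the subsequent dynamics, its parameter $\tilde\theta$ minimizes
$$\mathbb E[w(z)\,\ell(z;\theta)]+\frac pn\sum_{k=1}^n\ell(\tilde z_k;\theta)+\frac{\lambda p}2\|\theta\|^2.\tag{2}$$
Here $w(z)\in[0,1]$ is the probability that $z$ selects the learner at that point, and it is held fixed in the minimization.

**Theorem 2.** *For squared loss, let the snapshot be stationary, and let $p>0$, $\lambda\in[0,1]$ and $\kappa\in(0,1)$. If $n\ge n_0\log(2/\kappa)$, then with probability at least $1-\kappa$ every such $\tilde\theta$ satisfies*
$$\mathcal R(\tilde\theta)\le\Big[1+\Big(\sqrt{\rho(\tau)}+\frac1{2p}\Big)^2\Big]\epsilon+O\Big(\lambda+\sqrt{\frac{\log(2/\kappa)}n}\Big).$$
*The constant $n_0$ and the implied constant depend only on the market and $p$.*

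The specialists assumed in [1, Definition 3] satisfy (1) with $\tau=1$, and the proof allows any $w$. So in that paper's own scenario, Theorem 2 improves the coefficient of $\epsilon$ from $10+2/p$ to $1+1/(4p^2)$, whatever loyalty level governs the online phase.

## 5 The Price of Probing in Classification

### 5.1 Algorithm

For two classes, take $y\in\{0,1\}$ and $\ell(z;\theta)=\log(1+e^{x^\top\theta})-y\,x^\top\theta$. Let $h_j$ be the predicted probability of label 1. The best peer predicts $h_{\max}=\max_jh_j$ if $y=1$, and $h_{\min}=\min_jh_j$ if $y=0$. Thus $h_q$ is a known affine function of the unknown label, and the selection effect can be solved for.

> **Algorithm 1: Corrected Probing**
> 1. For each covariate $x$, query the peers to obtain $h_\pi$, $h_{\min}$ and $h_{\max}$.
> 2. Form the weight and the pseudo-label
> $$\omega(x)=1-(1-\tau)(h_{\max}-h_{\min}),\qquad \tilde y(x)=\frac{\tau h_\pi+(1-\tau)h_{\min}}{\omega(x)}.$$
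> 3. Return a minimizer $\theta^{\rm c}$ of $J(\theta)=\mathbb E\big[\omega(x)\,\ell((x,\tilde y(x));\theta)\big]$.

**Lemma 2.** *In a stationary binary market, $\tau\le\omega\le1$, the minimizer $\theta^{\rm c}$ exists, and*
$$J(\theta)=\mathbb E[\omega(x)\,\ell(z;\theta)]\qquad\text{for every }\theta.$$

Without seeing a label, the learner can therefore evaluate a reweighted *true* risk exactly. If the logistic model is well specified, $\theta^\star$ minimizes the conditional loss at each $x$, and so $\theta^{\rm c}=\theta^\star$.

### 5.2 Performance Guarantees

**Theorem 3.** *For binary cross-entropy and $\tau\in(0,1)$:*

*(i) every stationary market satisfies $\mathcal R(\theta^{\rm c})\le\epsilon/\tau$;*

*(ii) $C(\tau)=1/\tau$;*

*(iii) the supremum of $\mathcal R(\theta^\pi)/\epsilon$ over stationary markets is $1/\tau^2$.*

The correction also fits into MSGD-P. With $pJ$ as the probing term of (2) and $\lambda=0$, each user's true loss has weight $w+p\omega\in[p\tau,\,p+1]$. The minimizer then has risk at most $(1+1/p)\,\epsilon/\tau$.

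### 5.3 When Does Probing Fail?

With three classes, a user can leave a peer that predicts one wrong class for a peer that predicts another. This is enough to defeat every procedure.

**Theorem 4.** *Let $K\ge3$, $\tau\in(0,1)$ and $\delta>0$. There are two stationary markets with the same $(\mathcal P_X,\pi,\Theta)$, each with $\epsilon\le\delta$, whose risks satisfy*
$$\tfrac12\big(\mathcal R_1(\theta)+\mathcal R_2(\theta)\big)\ge\log K-\delta\qquad\text{for every }\theta.$$
*In particular, $C(\tau)=\infty$.*

Uniform guessing has risk $\log K$. By Lemma 1(ii), the pseudo-labels in these markets have loss at most $\delta/\tau$. Their errors fall on rare users with large covariates, and those users determine which linear models are safe. The cross-entropy guarantee of [1] depends on the covariate radius and parameter norms. Theorem 4 shows that no nontrivial guarantee can depend on $\epsilon$, $\tau$ and $K$ alone.

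**Remark (The hard instances).** All lower bounds use two peers and finitely many user types, none of whom is indifferent between the peers. Hence $f$ is convex near $\Theta$, and $\Theta$ is a local minimizer. The bounds also hold for a learner with organic data of its own. Add it as a copy of peer 1, break ties toward the preferred peer and then the lowest index, and give it a loyal base of vanishing mass at $x=0$ with a fixed label. The market stays stationary, and the learner's data are identical across the hard family.

## 6 Discussion

Stationarity can replace assumptions on peer quality in regression and binary classification, at the prices computed above. With three or more classes it cannot.

**Regular Populations.** Our lower bounds are worst-case. They use discrete populations with rare, large covariates, and those of Theorems 1 and 3(ii) let the dimension grow. The price may be smaller under distributional assumptions. We also do not claim that MSGD reaches the hard local minimizers from every initialization.

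**Model Classes.** As in [1], the learner outputs one linear model. A learner that keeps all peers and routes by $\pi$ at prediction time has loss at most $\epsilon/\tau$ for any $K$. Theorem 4 is thus an obstruction to distilling the market into its own model class.

## Appendix A: Preliminary Results

**Proof of Lemma 1.** Summing (1) over $j$ gives (i).

By convexity and (1), $\theta_j$ minimizes $\mathbb E[\mathbf 1\{M=j\}\ell(z;\cdot)]$ with $M$ held fixed. Comparing each $\theta_j$ with $\theta^\star$ and summing gives $\tau\,\mathbb E\,\ell(z;\theta_{\pi(x)})\le f(\Theta)\le\epsilon$. This is (ii).

Up to an additive constant, the risk depends on the labels only through $\mathbb E[yx^\top]$. When $\tau=1$, this equals $\mathbb E[h_\pi x^\top]$ by (i), which gives (iii). ∎

**Lower-bound principle.** Suppose finitely many stationary markets, indexed by $A$, share $(\mathcal P_X,\pi,\Theta)$. A procedure's output has the same law in all of them. Averaging its guarantee over $A$ gives
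$$C(\tau)\ \ge\ \frac{\inf_\theta\operatorname{avg}_A\mathcal R_A(\theta)}{\max_A\epsilon_A}.\tag{3}$$
We use unnormalized masses below, which affects neither (1) nor (3). Standard basis vectors are written $\mathbf e_k$.

## Appendix B: Squared Loss

### B.1 Proof of Theorem 1: Upper Bound

Work in $L^2(\mathcal P)$, and let $\Pi$ be the projection onto linear functions of $x$. Put
$$r_\star=y-x^\top\theta^\star,\quad r_\pi=y-h_\pi,\quad r_q=y-h_q,$$
$$\bar r=\tau r_\pi+(1-\tau)r_q,\quad \Delta=r_\pi-r_q,\quad b=\tau(1-\tau).$$
Lemma 1(i) gives $\Pi\bar r=0$. Also $\Pi r_\pi=x^\top(\theta^\star-\theta^\pi)$ and $r_\pi=\bar r+(1-\tau)\Delta$. Hence, for every $\alpha\in\mathbb R$,
$$\mathcal R(\theta^\pi)-\epsilon=\|\Pi r_\pi\|^2\le(1-\tau)^2\|\Delta-\alpha\bar r\|^2.\tag{4}$$

Multiply (1) by $\theta_j-\theta^\star$ and sum over $j$. Since $x^\top(\theta_j-\theta^\star)=r_\star-(y-h_j)$, we obtain
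$$\langle\bar r,r_\star\rangle=\tau\|r_\pi\|^2+(1-\tau)\|r_q\|^2=\|\bar r\|^2+b\|\Delta\|^2.$$
Expanding $\|r_\star-\gamma\bar r\|^2\ge0$ therefore gives, for every $\gamma\in\mathbb R$,
$$\epsilon\ge\gamma(2-\gamma)\|\bar r\|^2+2\gamma b\|\Delta\|^2.\tag{5}$$

*Case $\tau\le1/2$.* Taking $\gamma=2$ gives $\|\Delta\|^2\le\epsilon/(4b)$. Now apply (4) with $\alpha=0$.

*Case $\tau\ge1/2$.* Let $c=2\tau-1$, so that $4b=1-c^2$. Since $q$ is the best peer,
$$0\le\|r_\pi\|^2-\|r_q\|^2=2\langle\Delta,\bar r\rangle-c\|\Delta\|^2.$$
For $\alpha\ge0$ it follows that
$$\|\Delta-\alpha\bar r\|^2\le\alpha^2\|\bar r\|^2+(1-\alpha c)\|\Delta\|^2.$$
Choose $\alpha=2c/(1+c^2)$ and $\gamma=2/(1+c^2)$. Then $\alpha^2=\gamma(2-\gamma)$ and $1-\alpha c=2\gamma b$. By (5) the right side is at most $\epsilon$, and (4) completes the proof. ∎

### B.2 Proof of Theorem 1: Lower Bound

The case $\tau=1$ is immediate, so let $\tau<1$. Fix $L>2$ with $(2\tau-1)L<2$, a rational $\beta\in(0,1/2)$, an integer $N$ with $\beta N$ integral, and $\nu>0$. Set
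$$a=(1-\tau)\beta L(\tau L-1),\qquad T=2a+L.$$
Since $a>-L/2$, we have $T>0$.

**Construction.** Covariates are $x=(\xi,u_1,u_2)$, where $\xi$ lies in the zero-sum subspace of $\mathbb R^N$, identified with $\mathbb R^{N-1}$. Peer $j$ predicts the scalar $u_j$. Each $A\subset[N]$ of size $\beta N$ defines a market with two kinds of users.

- *Core users* have total mass 1. They have a uniform cell $k\in[N]$ and an independent uniform preferred peer. Their $\xi$ is $\mathbf e_k-\mathbf 1/N$. The preferred peer's coordinate is $a$ and the rival's is $a+L$. The label is $y_k=a+1+(1-\tau)L\,\mathbf 1\{k\in A\}$.
- *Niche users* of peer $j$ have mass $\nu$, prefer $j$, and have label $-1$. They have $\xi=0$, $u_j=0$, and rival coordinate $T/(2\nu)$.

The covariates span the space, and $(\mathcal P_X,\pi,\Theta)$ does not depend on $A$.

**Choices.** For $k\notin A$, the residuals at the preferred and rival peers are $1$ and $1-L$, so the preferred peer is strictly best. For $k\in A$ they are $1+(1-\tau)L$ and $1-\tau L$. Here the rival is strictly best, because $(2\tau-1)L<2$. For niche users the preferred peer is strictly best.

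**Stationarity.** By symmetry it suffices to check peer 1. Since
$$\tau\big(1+(1-\tau)L\big)+(1-\tau)(1-\tau L)=1,$$
every cell contributes a mass-weighted residual of $1/(2N)$ to peer 1. The $\xi$-component of (1) therefore vanishes.

The total core residual is $1/2$. Of this, users who switch to peer 1 contribute $\frac12\beta(1-\tau)(1-\tau L)=-a/(2L)$. They have $(u_1,u_2)=(a+L,a)$, while its other core users have $(a,a+L)$. Including the niche users, the $u_1$- and $u_2$-components of (1) are
$$\frac a2-L\cdot\frac a{2L}=0,\qquad \frac{a+L}2+L\cdot\frac a{2L}-\nu\cdot\frac T{2\nu}=0.$$

**Risks.** The core labels have mean and variance
$$\mu=1+b\beta L^2,\qquad V=(1-\tau)^2L^2\beta(1-\beta).$$
The parameter $((y_k-\mu)_k,0,0)$ shows that $\epsilon_A\le\mu^2+2\nu$.

Now fix any $\theta$, and let $s_1,s_2$ be its predictions at the two niche points. Its mean prediction on the core is $\nu(s_1+s_2)$. For uniform $A$, each $y_k$ has mean $\mu$ and variance $V$. Jensen's inequality gives
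$$\operatorname{avg}_A\mathcal R_A(\theta)\ge V+\big(\mu-\nu(s_1+s_2)\big)^2+\nu\sum_{j=1}^2(1+s_j)^2\ge V+\mu^2-2\nu\mu^2,$$
where the last step uses $(1+s)^2-2\mu s\ge-\mu^2$.

Letting $\nu\to0$ in (3) yields $C(\tau)\ge1+V/\mu^2$. Letting $\beta\to1/(2+bL^2)$ then yields
$$C(\tau)\ge1+\frac{(1-\tau)^2L^2}{4(1+bL^2)}.$$
If $\tau\le1/2$, let $L\to\infty$. If $\tau>1/2$, let $L\uparrow2/(2\tau-1)$. In both cases the right side tends to $1+\rho(\tau)$. ∎

### B.3 Proof of Theorem 2

Let $\hat H$ and $\hat g$ be the probe averages of $xx^\top$ and $h_\pi x$. Their means are $H$ and $H\theta^\pi$. Put $v=\tilde\theta-\theta^\star$ and
$$\zeta=(\hat g-H\theta^\pi)-(\hat H-H)\theta^\star-\tfrac\lambda2\theta^\star,\qquad \sigma=\|H^{-1/2}\hat HH^{-1/2}-I\|.$$
The first-order condition for (2) is
$$\mathbb E[w\,(r_\star-x^\top v)\,x]=p\big[(\hat H+\tfrac\lambda2I)v-H(\theta^\pi-\theta^\star)-\zeta\big].$$

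Take the inner product with $v$. Since $\mathbb E[r_\star x]=0$, the left side is at most
$$\mathbb E[(w-\tfrac12)\,r_\star\,x^\top v]\le\tfrac12\sqrt\epsilon\,\|v\|_H.$$
Theorem 1 gives $\|\theta^\pi-\theta^\star\|_H\le\sqrt{\rho(\tau)\epsilon}$. Therefore, for every $w$,
$$(1-\sigma)\|v\|_H\le\Big(\sqrt{\rho(\tau)}+\frac1{2p}\Big)\sqrt\epsilon+\|\zeta\|_{H^{-1}}.$$

Apply Hoeffding's inequality to the entries of $\hat H$ and $\hat g$. With probability at least $1-\kappa$, we have $\sigma=O(\sqrt{\log(2/\kappa)/n})$ and $\|\zeta\|_{H^{-1}}=O(\lambda+\sqrt{\log(2/\kappa)/n})$. Choose $n_0$ so that $\sigma\le1/2$, and use $\mathcal R(\tilde\theta)=\epsilon+\|v\|_H^2$. ∎

## Appendix C: Cross-Entropy Loss

### C.1 Proof of Lemma 2 and the Binary Upper Bounds

The bounds on $\omega$ follow from its definition. Also
$$\omega\tilde y=\tau h_\pi+(1-\tau)h_{\min},\qquad \omega(1-\tilde y)=\tau(1-h_\pi)+(1-\tau)(1-h_{\max}).\tag{6}$$
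Both quantities are positive and $H\succ0$, so $J$ is coercive and has a minimizer.

Substituting $h_q=h_{\min}+y(h_{\max}-h_{\min})$ into Lemma 1(i) gives $\mathbb E[\omega yx]=\mathbb E[\omega\tilde yx]$. The label enters the loss only through $-y\,x^\top\theta$, so Lemma 2 follows.

Consequently $\tau\mathcal R\le J\le\mathcal R$, and
$$\tau\mathcal R(\theta^{\rm c})\le J(\theta^{\rm c})\le J(\theta^\star)\le\epsilon.$$
This proves Theorem 3(i).

Let $\tilde{\mathcal R}$ be the risk under the pseudo-labels $h_\pi$. By (6), $\tau\tilde{\mathcal R}\le J\le\tilde{\mathcal R}$. Hence
$$\tau\mathcal R(\theta^\pi)\le J(\theta^\pi)\le\tilde{\mathcal R}(\theta^\pi)\le\tilde{\mathcal R}(\theta^\star)\le J(\theta^\star)/\tau\le\epsilon/\tau,$$
which is the upper bound in Theorem 3(iii). ∎

### C.2 Constructing Stationary Markets

From now on, labels lie in $[K]$ with $K\ge2$. Covariates are $x=(\xi,u_1,u_2)\in\mathbb R^D\times\mathbb R^K\times\mathbb R^K=\mathbb R^d$, and peer $j$ outputs the logits $u_j$. A user contributes $G(x,y)=(G_1,G_2)$ to (1), where
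$$G_j=\Pr(M=j\mid x,y)\,(\mathbf e_y-h_j)\,x^\top.$$
These contributions lie in the space $\mathcal V$ of pairs of $K\times d$ matrices with zero column sums.

The first lemma corrects any small violation of (1) by changing only labels.

**Lemma 3 (Balancing users).** *There are a finite set $\mathcal B$ spanning $\mathbb R^d$ and preferences on $\mathcal B$ with the following property. Every sufficiently small element of $\mathcal V$ equals $\sum_{x\in\mathcal B}\mathbb E_{y\sim\eta_x}G(x,y)$ for some fully supported label laws $\eta_x$. No user with covariate in $\mathcal B$ is indifferent between the peers.*

*Proof.* For a large constant $\Lambda$, let $x^1=(0,0,\Lambda\mathbf e_1)$ and $x^2=(0,\Lambda\mathbf e_1,0)$. Let the points of $\mathcal B_j=\{x^j\}\cup\{x^j+\mathbf e_k:k\in[d]\}$ prefer peer $j$, and put $\mathcal B=\mathcal B_1\cup\mathcal B_2$.

On $\mathcal B_j$, peer $j$ gives each class probability at least $1/(eK)$. The rival gives class 1 probability $1-O(e^{-\Lambda})$. So the rival is strictly best for label 1, and $j$ is strictly best for all other labels. In either case the rival's contribution is $O(\Lambda e^{-\Lambda})$, and $j$ is selected with probability at least $\tau$.

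Take $V=(V_1,V_2)\in\mathcal V$ with largest absolute entry 1. For $x\in\mathcal B_j$, the vector $V_jx$ sums to zero. Choosing $y$ to index its largest entry gives
$$\max_y\langle V,G(x,y)\rangle\ge\frac{\tau}{eK}\|V_jx\|_\infty-O(\Lambda e^{-\Lambda}).$$
Each column of $V_j$ is a difference of two vectors $V_jx$ with $x\in\mathcal B_j$. Summing over $\mathcal B$ therefore gives at least $\tau/(eK)-O(\Lambda e^{-\Lambda})$, which is positive for large $\Lambda$, uniformly in $V$.

Thus the compact convex set of attainable sums has positive support function in every direction, and contains $0$ in its interior. A linear map sends the relative interior of a convex set onto the relative interior of its image [11, Theorem 6.6]. Hence fully supported laws suffice. ∎

A *template* consists of a vector $\xi_0\in\mathbb R^D$ and finitely many types $t$. Each type has a vector $\xi_t\in\mathbb R^D$, classes $a_t,b_t\in[K]$, and a weight $m_t>0$. The preferred peer will predict $a_t$ and the rival will predict $b_t$. A labeling $\mathbf y=(y_t)$ is *balanced* if
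$$\sum_{t:\,y_t\ne a_t}m_t\big(\mathbf e_{y_t}-\tau\mathbf e_{a_t}-(1-\tau)\mathbf e_{b_t}\big)\xi_t^\top=0.\tag{7}$$

Fix a template and the set $\mathcal B$. All asymptotics below are as $\Gamma\to\infty$. Let $S$ be either $\Gamma^2$ or $\Gamma^4$. Put $u^0=(2\mathbf e_1,-2\mathbf e_1)$ and $\mathcal U=\{u^0\}\cup\{u^0+\mathbf e_k:k\in[2K]\}$, which spans $\mathbb R^{2K}$. The population has three parts.

- *Anchors* have label 1 and total mass 1, spread evenly over the points $(\xi_0,\pm\Gamma u)$ for $u\in\mathcal U$. Those with sign $+$ prefer peer 1, and the others prefer peer 2.
- *Type $t$* has label $y_t$ and mass $m_t\Gamma^{-3}$. Half sits at $(S\xi_t,\,2\Gamma\mathbf e_{a_t},\,\Gamma\mathbf e_{b_t})$ and prefers peer 1. Half sits at $(S\xi_t,\,\Gamma\mathbf e_{b_t},\,2\Gamma\mathbf e_{a_t})$ and prefers peer 2.
- *Balancing users* have mass $\Gamma^{-3/2}$ at each point of $\mathcal B$.

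The total mass tends to 1. For large $\Gamma$, preferences are a function of $x$. The triple $(\mathcal P_X,\pi,\Theta)$ does not depend on the labeling.

**Lemma 4 (Realization).** *If $\mathbf y$ is balanced and $\Gamma$ is large, the balancing users can be labeled so that the market is stationary and no user is indifferent.*

*Proof.* At an anchor, class 1 leads by at least $\Gamma$ in the preferred peer's logits and trails by at least $\Gamma$ in the rival's. So anchors never switch, and they contribute $O(\Gamma e^{-\Gamma})$ to (1).

If $y_t=a_t$, the preferred peer is strictly best and the residual is $O(e^{-\Gamma})$. If $y_t\ne a_t$, the rival is strictly best: it gives $y_t$ probability at least $1/(e^\Gamma+K-1)$, against $1/(e^{2\Gamma}+K-1)$ for the preferred peer.

Each peer is preferred by half of each type. So the types' contribution to its $\xi$-columns is $S\Gamma^{-3}/2$ times the left side of (7), up to $O(\Gamma e^{-\Gamma})$. Their contribution to the other columns is $O(\Gamma^{-2})$.

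The total violation of (1) is thus $O(\Gamma^{-2})=o(\Gamma^{-3/2})$, and Lemma 3 cancels it exactly. Fully supported labels on a spanning set make the risk coercive modulo common shifts of the logits, so Assumption 1 holds. ∎

### C.3 Proof of Theorem 4

Take $D=2K$, viewed as two blocks of size $K$. Let $\xi_0=(\mathbf e_1,\mathbf e_1)$ and $S=\Gamma^4$. For each block and each ordered triple $(a,b,c)$ of distinct classes, include a type of weight 1 with $a_t=a$ and $b_t=b$. Its vector $\xi_t$ equals $\mathbf e_a+\tau\mathbf e_c$ in that block and zero in the other.

For $A\in\{1,2\}$, labeling $A$ assigns label $a$ to the types in block $A$, and label $c$ to those in the other block.

**Balance.** Consider
$$Z=\sum_{a,b,c\text{ distinct}}\big(\mathbf e_c-\tau\mathbf e_a-(1-\tau)\mathbf e_b\big)(\mathbf e_a+\tau\mathbf e_c)^\top.$$
Its diagonal entries are $(K-1)(K-2)(\tau-\tau)=0$. Its off-diagonal entries are $(K-2)\big(1-\tau^2-(1-\tau)(1+\tau)\big)=0$. Both labelings are therefore balanced, and Lemma 4 gives two stationary markets.

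**Hinge losses.** Write $\theta=(W,U)$, acting on $\xi$ and $(u_1,u_2)$ respectively, and normalize its first row to zero. For logits $v$, let $g(v,y)=\max_kv_k-v_y$. Cross-entropy lies between $g$ and $g+\log K$. Let $L_A(W)=\sum_tg(W\xi_t,y_t)$ under labeling $A$, and $\bar L=(L_1+L_2)/2$.

Suppose $\bar L(W)=0$. Then for every type, $v=W\xi_t$ satisfies $v_a=v_c=\max_kv_k$. Pairing $Z=0$ with either block of $W$ gives
$$(1-\tau)\sum_{a,b,c}\big(\max_kv_k-v_b\big)=0.$$
Since $v$ does not depend on $b$, each $v$ is constant, and hence zero by the normalization. The vectors $\mathbf e_a+\tau\mathbf e_c$ span $\mathbb R^K$, so $W=0$. By homogeneity and compactness, $\bar L(W)\ge c_0\|W\|$ for some $c_0>0$.

**Each market has a good model.** Let $W$ be $\log\Gamma$ times the identity on block $A$ and zero on the other block, before normalization, and let $U=0$. Then $L_A(W)=0$. The anchors, types and balancing users contribute $O(\Gamma^{-1})$, $O(\Gamma^{-3})$ and $O(\Gamma^{-3/2}\log\Gamma)$ to the risk. So $\epsilon_A\to0$.

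**No model is good on average.** Suppose $\theta$ has average risk at most $\log K$. Then every anchor has loss $O(1)$, so $(W\xi_0)_k\pm\Gamma(Uu)_k\le O(1)$ for all $k$ and all $u\in\mathcal U$. Since $\mathcal U$ spans, $\Gamma\|U\|=O(1+\|W\|)$.

The logits of type $t$ are therefore $\Gamma^4W\xi_t+O(1+\|W\|)$, and
$$\log K\ge\Gamma\,\bar L(W)-O\big(\Gamma^{-3}(1+\|W\|)\big).$$
It follows that $\|W\|=O(1/\Gamma)$. By convexity, the average loss over the anchors is at least the loss of the logits $W\xi_0$, which is $\log K-O(1/\Gamma)$. All constants are independent of $\theta$. Normalizing the masses and taking $\Gamma$ large proves the theorem. ∎

### C.4 Proof of the Lower Bounds in Theorem 3

Take $K=2$, $S=\Gamma^2$, $\xi_0=(1,\dots,1)$, and $a_t=1$ for all $t$. We list a type as $(\xi_t,b_t,m_t)$. Condition (7) becomes
$$\tau\sum_{y_t=2,\ b_t=2}m_t\xi_t+\sum_{y_t=2,\ b_t=1}m_t\xi_t=0.$$

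Write a model's log-odds for class 1 as $(\log\Gamma)(w^\top\xi+v^\top u)$, where $u=(u_1,u_2)$. Put $s=(\log\Gamma)/\Gamma$ and
$$L_{\mathbf y}(w)=\sum_{y_t=1}m_t(w^\top\xi_t)^-+\sum_{y_t=2}m_t(w^\top\xi_t)^+.$$

Let $Q_{\mathbf y}$ denote the risk under a label law that gives anchors label 1 and type $t$ label $y_t$, each with probability $1-O(e^{-\Gamma})$. Labels on $\mathcal B$ are arbitrary. This covers the true risks. It also covers the pseudo-label risk $\tilde{\mathcal R}=Q_{\mathbf 1}$, where $\mathbf 1$ is the all-ones labeling.

**Lemma 5 (Risk estimates).**

*(a) If $w$ is fixed with $\sum_kw_k\ge1$, then $Q_{\mathbf y}(w,0)\le(L_{\mathbf y}(w)+o(1))\,s$.*

*(b) Fix a constant $c$. Uniformly over models with $Q_{\mathbf y}(w,v)\le cs$ for some $\mathbf y$, we have $\sum_kw_k\ge1-o(1)$ and*
$$Q_{\mathbf y'}(w,v)\ge\big(L_{\mathbf y'}(w)-o(1)\|w\|\big)\,s\qquad\text{for every }\mathbf y'.$$

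*Proof.* (a) Anchors contribute $O(1/\Gamma)$, and types contribute at most $L_{\mathbf y}(w)s+O(\Gamma^{-3})$. Balancing users contribute $O(\Gamma^{-3/2}\log\Gamma)$. The exceptional labels add an exponentially small amount.

(b) Each anchor has loss $O(s)$ on label 1, so its log-odds are at least $\log(1/s)-O(1)$. Using both signs,
$$\textstyle\sum_kw_k-\Gamma|v^\top u|\ge1-o(1)\qquad\text{for all }u\in\mathcal U.$$
This gives the first claim, and also $\Gamma\|v\|=O(\|w\|)$. The log-odds of type $t$ are therefore $(\log\Gamma)(\Gamma^2w^\top\xi_t+O(\|w\|))$. Bounding cross-entropy below by $g$ on the types gives the second claim. ∎

**Part (ii).** For each $k\in[D]$, include the three types
$$(-\mathbf e_k,2,1),\qquad(\mathbf e_k,2,1),\qquad(\mathbf e_k,1,\tau).$$
For $A\in[D]$, label them $(2,1,2)$ if $k=A$ and $(2,2,1)$ otherwise. Each such labeling is balanced.

Coordinate $A$ contributes $2w_A^-+\tau w_A^+$ to $L_A$. Every other coordinate contributes $(1+\tau)w_k^-+w_k^+\ge|w_k|$. Hence
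$$L_A(\mathbf e_A)=\tau,\qquad\operatorname{avg}_AL_A(w)\ge(1-1/D)\|w\|_1.$$

Lemma 5(a) gives $\epsilon_A\le(\tau+o(1))s$. Every model either has average risk above $s$ or falls under Lemma 5(b). In both cases its average risk is at least $(1-1/D-o(1))s$. By (3), $C(\tau)\ge(1-1/D)/\tau$ for every $D\ge2$. Together with part (i), this gives $C(\tau)=1/\tau$.

**Part (iii).** Fix $\beta\in(0,1)$, take $D=2$, and give label 2 to all four types
$$(-\mathbf e_1,2,1),\qquad(\mathbf e_1,1,\tau),\qquad(-\mathbf e_2,1,\beta),\qquad(\mathbf e_2,2,\beta/\tau).$$
This labeling is balanced. The hinge losses for the true labels and the pseudo-labels are
$$L_{\mathbf y}(w)=\tau w_1^++w_1^-+\tfrac\beta\tau w_2^++\beta w_2^-,\qquad L_{\mathbf 1}(w)=w_1^++\tau w_1^-+\beta w_2^++\tfrac\beta\tau w_2^-.$$
The function $L_{\mathbf 1}$ is coercive. On $\{w_1+w_2\ge1\}$ its unique minimizer is $(0,1)$, with value $\beta$.

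Lemma 5(a) gives $\tilde{\mathcal R}(\theta^\pi)\le(\beta+o(1))s$. By Lemma 5(b), the $w$-component of $\theta^\pi$ stays bounded, and its limit points satisfy $w_1+w_2\ge1$ and $L_{\mathbf 1}(w)\le\beta$. So it converges to $(0,1)$.

Applying Lemma 5(b) to the true labels gives $\mathcal R(\theta^\pi)\ge(\beta/\tau-o(1))s$. Applying Lemma 5(a) at $w=(1,0)$ gives $\epsilon\le(\tau+o(1))s$. The ratio is at least $\beta/\tau^2-o(1)$, and letting $\beta\uparrow1$ completes the proof. ∎
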